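\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\E{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\norm[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{On a randomly relaxed projection method with conjugate gradient
complexity for linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the relaxed projection Landweber method for linear ill-posed
equations when the relaxation factors are drawn independently and uniformly
from $(0,2)$. The method has no momentum and uses no information on the
spectrum or on the smoothness of the solution. Stopped by the discrepancy
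principle, it is order optimal in mean square under source conditions of every
order $\nu$. Our main result is that, for every compact operator and under a
weak nondegeneracy condition on the data, it stops within
$\delta^{-1/(2\nu+1)}\log^6(1/\delta)$ steps with probability tending to one as
the noise level $\delta$ tends to zero. Up to the logarithm, this is the worst
case order of conjugate gradients. It is the square root of the order of the
Landweber method and of the unrelaxed projection method. We also prove that the
residual makes arbitrarily large upward jumps at a positive fraction of the
steps of a long run.
\end{abstract}

\section{Introduction}\label{sec:intro}

This article shows that a gradient type projection method can be accelerated by
relaxation alone.

The \emph{inverse problems} considered here have the form $Ax=y$, where
$A:X\to Y$ is a compact linear operator between real Hilbert spaces, and the
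available data satisfy $\norm{y^\delta-y}\le\delta$. We study the iteration
\begin{equation}\label{eq:it}
x_{k+1}=x_k-\theta_k\frac{\norm{r_k}^2}{\norm{A^*r_k}^2}A^*r_k,
\qquad r_k:=Ax_k-y^\delta,\qquad\theta_k\in(0,2),
\end{equation}
stopped by the discrepancy principle at
$k_*:=\min\{k:\norm{r_k}\le\tau\delta\}$.

For exact data, \eqref{eq:it} is the linear case $\eta=0$ of the family of
relaxed projection Landweber methods of Leit\~ao and Svaiter \cite{LS}; see
\cite{MR} for earlier work on linear equations. In the experiments of
\cite{LS} the projection method was much faster than the Landweber and steepest
descent methods, and its residual oscillated strongly. The convergence theory
in \cite{LS} does not quantify the gain, and the oscillations are left there as
an open question. It is therefore natural to ask whether the family contains a
method that is faster \emph{in order}.

Under a source condition of order $\nu$, the Landweber method takes
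$O(\delta^{-2/(2\nu+1)})$ steps and conjugate gradients take
$O(\delta^{-1/(2\nu+1)})$. The latter exponent is sharp on the class of compact
operators; see \cite{Nem} and \cite[Chap.~7]{EHN}. Since conjugate gradients
minimize the residual over the affine Krylov space containing $x_k$, no stepsize
rule can improve it. The standard methods of this order use momentum
\cite{EHN,Kin}.

We prove that \eqref{eq:it}, with independent uniform $\theta_k$, has the
following features:
\begin{itemize}
\item it is a regularization method and is order optimal for every $\nu>0$
(Theorem~\ref{th:err});
\item it stops within $\delta^{-1/(2\nu+1)}\log^6(1/\delta)$ steps with
probability tending to one (Theorem~\ref{th:main});
\item its residual oscillates, and the long steps that produce the peaks are
also the source of the acceleration (Theorem~\ref{th:time}).
\end{itemize}

Uniform random relaxation was proposed by Raydan and Svaiter \cite{RS} for
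steepest descent on positive definite systems, where they observed its speed
numerically. For the dynamics of related methods see \cite{CKRS,DA,He}. The
description of such iterations by probability measures on the spectrum goes back
to Akaike \cite{Ak}. Accelerated asymptotic rates for matrices are known for
inverse stepsizes with an arcsine distribution \cite{AP,Kal,PZ}. These rules use
bounds or estimates of the spectrum. We take from them the idea of following the
logarithm of each spectral component. For ill-posed problems, error estimates
for minimal error type steps under the source condition $\nu=1/2$ can be found
in \cite{Jin,NS}. We know of no earlier bound of conjugate gradient order for
the stopping index of \eqref{eq:it}.

An asymptotic rate for a fixed matrix does not give such a bound. A run of $N$
steps involves all spectral scales down to about $N^{-2}$, and below about
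$N^{-2/3}$ the random fluctuations of a component exceed the mean decay that we
can guarantee. These scales are treated by an occupation time argument.

\bigskip
The article is organized as follows. Section~\ref{sec:pre} contains the
assumptions and the spectral description of the iteration. Error estimates are
derived in Section~\ref{sec:err}. In Section~\ref{sec:one} we prove inequalities
for a single step, which are used in Section~\ref{sec:stop} to bound the
stopping index. Section~\ref{sec:con} contains final remarks.

\section{Main assumptions and preliminary results}\label{sec:pre}

We use the following assumptions.
\begin{description}
\item[A1] $A$ is compact with $\norm A=1$ (a normalization), $y\in Rg(A)$, and
$x^\dagger$ is the solution of $Ax=y$ closest to $x_0$.
\item[A2] The $\theta_k$ are independent and uniform on $(0,2)$, and $\tau>3$.
\item[A3] $x^\dagger-x_0=(A^*A)^\nu w$ with $\nu\ge0$ and $\norm w\le R$.
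\item[A4] $\norm{\Pi r_0}\ge\exp(-\delta^{-1/(4\nu+2)})$, where $\Pi$ is the
orthogonal projector onto the eigenspace of $AA^*$ for the eigenvalue $1$.
\end{description}
For $\nu=0$, \textbf{A3} imposes no smoothness. \textbf{A4} holds for small
$\delta$ whenever $\Pi A(x^\dagger-x_0)\ne0$. The data are fixed, and all
probabilities refer to the $\theta_k$. We write $\E_k$ for expectation given
$\theta_0,\dots,\theta_{k-1}$, and
\[
e_k:=x_k-x^\dagger,\qquad \mu_k:=\norm{A^*r_k}^2/\norm{r_k}^2\le1,\qquad
s_k:=\theta_k/\mu_k .
\]

\begin{lemma}\label{lm:sup}
Let \textbf{A1} and \textbf{A2} hold and put $c_\tau=2/3-2/\tau$. For $k<k_*$,
\begin{equation}\label{eq:sup}
\norm{r_k}\le\tfrac32\norm{e_k},\qquad
\mu_k\ge\frac{4\delta^2}{\norm{e_k}^2},\qquad
\E_k\norm{e_{k+1}}^2\le\norm{e_k}^2-c_\tau\frac{\norm{r_k}^2}{\mu_k}.
\end{equation}
In particular $\bar t:=\E\sum_{k<k_*}1/\mu_k$ and $\E k_*$ are finite.
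\end{lemma}

\begin{proof}
We have $\inner{A^*r_k}{e_k}\ge(1-1/\tau)\norm{r_k}^2$, which is the separation
property of \cite{LS}. The first two estimates follow from the Cauchy--Schwarz
inequality. For the third, expand $\norm{e_{k+1}}^2$ and use $\E\theta_k=1$ and
$\E\theta_k^2=4/3$. Summation gives the last statement.
\end{proof}

Let $\rho_k$ be the spectral measure of $AA^*$ for the unit vector
$r_k/\norm{r_k}$. It is a probability measure on $[0,1]$ with mean $\mu_k$, and
$r_{k+1}=(I-s_kAA^*)r_k$. To describe one step, let $\rho$ be any probability
measure on $[0,1]$ with moments $m_j$ and mean $\mu=m_1>0$. Put
\[
p=\rho(\{1\}),\qquad \sigma^2=m_2-\mu^2,\qquad n=\sqrt{\mu/m_3},\qquad S=2/\mu .
\]
Let $s$ be uniform on $(0,S)$ and define
\[
a(s)=\int z(1-sz)^2d\rho,\qquad b(s)=\int(1-sz)^2d\rho,\qquad
\mu'=\frac ab,\qquad p'=\frac{p(1-s)^2}{b}.
\]
For $\rho=\rho_k$ we have $b=\norm{r_{k+1}}^2/\norm{r_k}^2$,
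$a/\mu=\norm{A^*r_{k+1}}^2/\norm{A^*r_k}^2$, $\mu'=\mu_{k+1}$ and
$p'=p_{k+1}:=\rho_{k+1}(\{1\})$. The mean logarithmic growth of the component at
$z$ is
\[
\E\log|1-sz|=\varphi(2z/\mu),\qquad
\varphi(t):=\int_0^1\log|1-ut|\,du=(1-1/t)\log|1-t|-1 .
\]
The function $\varphi$ decreases from $0$ to $-1$ on $[0,1]$, lies in $(-2,-1)$
on $(1,2)$, and satisfies $\varphi(2)=-1$. On $[2,\infty)$, $\varphi(t)-\log t$
increases to $-1$. The total variation of $\varphi$ on $[0,t]$ is at most $Ct$.
The variance of $\log|1-sz|$ is at most $C\min(1,z/\mu)^2$.

\begin{lemma}\label{lm:el}
We have $1\le m_2/m_3\le n\le\min(1/\mu,p^{-1/3})$. With $m=\mu n$ and
$\gamma=nm_2/\mu$, we have $\max(m,1/n)\le\gamma\le1$ and, for $s\ge0$,
\begin{equation}\label{eq:el}
a/\mu=(s/n-\gamma)^2+1-\gamma^2\ge(s/n-1)^2,\qquad 1/\mu'\le n+(1-m)/a .
\end{equation}
Moreover, for $0<u\le1/(2n)$ and $0<\lambda\le1$,
\begin{gather}
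\Pb(\mu'<u)\le n\sqrt{2\mu u},\label{eq:tail}\\
\E\min(1,\lambda/\mu')\le3n\sqrt\lambda,\qquad
\E\big[\min(1,\lambda s)\min(1,\lambda/\mu')\big]\le3n\lambda .\label{eq:min}
\end{gather}
\end{lemma}

\begin{proof}
The bounds on $n$ and $\gamma$ follow from $\mu^2\le m_2$, $m_2^2\le\mu m_3$ and
$\max(\mu^3,p)\le m_3\le m_2$. In particular $n^3\le(\mu/p)/\mu$. The first part
of \eqref{eq:el} is an expansion, and the second follows from
$b-na=1-m-2s\mu(1-\gamma)-s^2(nm_3-m_2)\le1-m$.

By \eqref{eq:el}, $\mu'<u$ implies $|s-n|<n\sqrt{2u/\mu}$, which gives
\eqref{eq:tail}. With $h=n\sqrt{\lambda/\mu}$ we have
$\min(1,\lambda/\mu')\le n\lambda+\min(1,h^2/(s-n)^2)$. The right side has mean
at most $n\lambda+2n\sqrt{\lambda\mu}$. This proves the first estimate in
\eqref{eq:min}, and also the second if $\mu\le\lambda$. If $\mu>\lambda$, the
product is at most $2n\lambda$ for $s\le2n$, and at most
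$n\lambda+2h\lambda\le3n\lambda$ for $s>2n$.
\end{proof}

Both $a/\mu$ and $b$ are at most $(1+s)^2$, and $b\ge(1-s\mu)^2$. Hence, by
\eqref{eq:el}, for $z\in[0,1]$,
\begin{equation}\label{eq:L2}
\log a,\quad \log b,\quad \log|1-sz|,\quad \varphi(2z/\mu')
\quad\text{have $L^2$ norms at most }C\log(2/\mu).
\end{equation}

\section{Convergence analysis: error estimates}\label{sec:err}

In this section we bound the error and the expected total step length $\bar t$.
Compactness of $A$ is not used here.

\begin{theorem}\label{th:err}
Let \textbf{A1} and \textbf{A2} hold. For every $q\ge0$ there is $C=C(q,\tau)$
such that, for all $z>0$,
\begin{equation}\label{eq:oracle}
\E\norm{e_{k_*}}^2+\delta^2\,\bar t\le
C\big(\norm{z^q(A^*A+z)^{-q}e_0}^2+\delta^2/z\big).
\end{equation}
Consequently $\E\norm{x_{k_*}-x^\dagger}^2\to0$ as $\delta\to0$. If \textbf{A3}
also holds, then
\begin{equation}\label{eq:rate}
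\E\norm{x_{k_*}-x^\dagger}^2\le CR^{\frac2{2\nu+1}}\delta^{\frac{4\nu}{2\nu+1}},
\qquad \bar t\le C(R/\delta)^{\frac2{2\nu+1}} .
\end{equation}
\end{theorem}

\begin{proof}
Put $\psi(t)=(t+z)^{-2q}$, $\Psi_k=\inner{e_k}{\psi(A^*A)e_k}$ and
$G_k=\inner{r_k}{\psi(AA^*)r_k}$. Since $\psi$ is nonincreasing,
$\int t\psi(t)\,d\rho_k\le\mu_k\int\psi\,d\rho_k$. Therefore, for $k<k_*$,
\begin{equation}\label{eq:Psi}
\E_k\Psi_{k+1}-\Psi_k\le
\frac{-\frac23G_k+2\delta\sqrt{\psi(0)G_k}}{\mu_k}
\le\frac{3\delta^2z^{-2q}}{2\mu_k}.
\end{equation}
For $i\ge0$ let $z_i=2^iz$, and let $T_i$ be the first $k$ with $k=k_*$ or
$\norm{r_k}^2\le z_i\norm{e_k}^2$. Then $T_i$ is nonincreasing in $i$, and
$T_i=0$ for large $i$. Set
\[
u=z\,\E\sum_{k<T_0}1/\mu_k<\infty,\qquad B=z^{2q+1}\Psi_0/\delta^2 .
\]
Splitting the spectrum at $4z_i$ gives
$\norm{e_k}^2\le(5z_i)^{2q}\Psi_k+\norm{Ae_k}^2/(4z_i)$. At $k=T_i$ we have
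$\norm{Ae_k}^2\le2z_i\norm{e_k}^2+2(\tau^2+1)\delta^2$. By \eqref{eq:Psi} and
optional stopping,
\begin{equation}\label{eq:stage}
z_i\,\E\norm{e_{T_i}}^2/\delta^2\le C\,2^{i(2q+1)}(1+B+u).
\end{equation}
For $T_i\le k<T_{i-1}$ we have $3\norm{r_k}^2\ge\delta^2+z_i\norm{e_k}^2$. By
\eqref{eq:sup} and concavity, each such step decreases
$\log(1+z_i\norm{e_k}^2/\delta^2)$ in the mean by at least
$c_\tau z_i/(3\mu_k)$. Thus
\[
\E\sum_{T_i\le k<T_{i-1}}\frac1{\mu_k}\le
\frac{C}{z_i}\log\big(1+z_i\E\norm{e_{T_i}}^2/\delta^2\big).
\]
Summing over $i\ge1$ and using \eqref{eq:stage}, we get
$u\le C+C\log(1+B+u)$, hence $u\le C(1+B)$. Now \eqref{eq:stage} gives
$\E\norm{e_{T_0}}^2\le C(1+B)\delta^2/z$. Summing \eqref{eq:sup} from $T_0$ to
$k_*$ proves \eqref{eq:oracle}.

For convergence take $q=1$ and $z=\delta$, and note that $e_0\perp\ker A$. For
\eqref{eq:rate} take $q=\nu$ and $z=(\delta/R)^{2/(2\nu+1)}$.
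\end{proof}

\section{Estimates for a single step}\label{sec:one}

In view of \eqref{eq:rate}, we have to show that $N$ steps have total length
almost $N^2$. Suppose that $\rho$ has comparable masses at $0$ and $1$ and no
other mass. Then $|1-s|\approx u$ with probability about $u$, and in this case
the next step has length about $u^{-2}$. This is the required behavior, but any
mass between $0$ and $1$ limits the long steps. We therefore estimate the growth
of a component at $\lambda\in(0,1)$ one step ahead, that is,
\[
U_\lambda(\rho):=\E\varphi(2\lambda/\mu')=\avg\E\log|1-t/\mu'| .
\]
Throughout this section, $\avg$ denotes the mean over $t\in(0,2\lambda)$, and
$c,C$ are absolute positive constants.

Define
\[
\kappa(W)=\int_0^1\log\Big|1-\frac W{u^2}\Big|\,du
=\log|1-W|+\sqrt W\log\Big|\frac{1+\sqrt W}{1-\sqrt W}\Big| .
\]
This function increases from $\kappa(0)=0$, and $\kappa(W)-\log(W-1)$ decreases
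for $W>1$.

\begin{lemma}\label{lm:W}
We have $\kappa(W)\le\min(1.5\,W,\,1.8\sqrt W)$, and $\kappa(W)\le W+W^2$ for
$W\le1$.

Let $P,Z$ be nonnegative polynomials of degree at most two, positive at $0$. Put
$W=P/Z$ and $W_0=W(0)$. If $P-W_0Z$ is a positive multiple of $s(s_1-s)$ with
$s_1>0$, then
\[
\int_0^{s_1}\log|1-W|\,ds\le s_1\kappa(W_0),\qquad
\log|1-W(s)|\le\log_+|1-W_0|\le\kappa(W_0)\quad(s\ge s_1).
\]
\end{lemma}

\begin{proof}
Let $f(v)=\log|1-v^{-2}|$ and
$G(v)=\int_0^vf=vf(v)+\log|\frac{1+v}{1-v}|$, so that $\kappa(v^{-2})=G(v)/v$.
The maximum of $G$ is $G(2^{-1/2})=\log(3+2\sqrt2)<1.8$. For $W\le1$ we have
$\kappa(W)=\sum_{j\ge1}W^j/(j(2j-1))\le\min(W+W^2,\,2W\log2)$. On $(0,1)$ the
function $G$ is concave, and its tangent at $0.9$ gives
$vG(v)\le v(\log19-v\log\frac{81}{19})<1.5$. This proves the bounds on $\kappa$.

Let $P_2,Z_2$ be the coefficients of $s^2$ and $w_\infty=P_2/Z_2<W_0$. The
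discriminant $\Delta(w)$ of $P-wZ$ is concave in $w$, because $Z\ge0$, and
$\Delta(w_\infty)\ge0$. Hence $\Delta(w)/(w-w_\infty)$ is nonincreasing for
$w>w_\infty$. For $w\ge W_0$ the set $\{W>w\}$ lies in $(0,s_1)$, and its length
$\ell(w)$ satisfies
\[
w\,\ell(w)^2=\frac{\Delta(w)_+}{w-w_\infty}\cdot\frac{w}{Z_2^2(w-w_\infty)},
\]
which is nonincreasing. So, for $s$ uniform on $(0,s_1)$, the distribution
function of $W^{-1/2}$ on $(0,v_0]$, $v_0=W_0^{-1/2}$, has the form $vg(v)$ with
$g$ nondecreasing. Give $dg$ the atom $g(0+)$ at $0$. Since $vf(v)\le G(v)$,
\[
\frac1{s_1}\int_0^{s_1}\log|1-W|\,ds
=\int_{[0,v_0]}\big[vf(v)+G(v_0)-G(v)\big]dg(v)\le\frac{G(v_0)}{v_0}=\kappa(W_0).
\]
For $s\ge s_1$ we have $0\le W\le W_0$, which gives the last estimate.
\end{proof}

The lemma applies to $\mu'$ as follows. If $\sigma>0$, then
\begin{equation}\label{eq:s1}
\mu b-a=(m_3-\mu m_2)\,s(s_1-s),\qquad s_1=\frac{2\sigma^2}{m_3-\mu m_2}\le S,
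\end{equation}
because $m_3-\mu m_2-\mu\sigma^2=\int z(z-\mu)^2d\rho\ge0$. For $0<t<1$,
\begin{equation}\label{eq:Wt}
1-\frac t{\mu'}=(1-t)(1-W),\qquad W=\frac{t(b-a)}{(1-t)a},\qquad
W(0)=\bar W_t:=\frac{t(1-\mu)}{(1-t)\mu},
\end{equation}
and this $W$ satisfies the hypothesis of Lemma~\ref{lm:W} with $s_1$ from
\eqref{eq:s1}.

\subsection{Large eigenvalues}

For $1/2<\lambda<1$, the function $\varphi(\lambda S)-\varphi(S)$ is negative
for $S\ge2$ and tends to $\log\lambda$ as $S\to\infty$. Hence
\begin{equation}\label{eq:half}
\varphi(2\lambda/\mu)-\varphi(2/\mu)\le-c_\lambda<0\qquad(0<\mu\le1).
\end{equation}
For $0<\lambda\le1/2$ we need a substitute. Put
$\chi=-\varphi(2\lambda)\in[\lambda+\frac23\lambda^2,1]$ and $\omega=0.8\chi$,
and define
\[
H(s)=\varphi\Big(\frac{2\lambda}{\mu'}\Big)+\frac12\log\frac{a}{\mu(1-s)^2},\qquad
D_\lambda(\rho)=(1-\omega)\E H+
\omega\Big[\varphi\Big(\frac{2\lambda}\mu\Big)-\varphi\Big(\frac2\mu\Big)\Big].
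\]
Along the iteration the terms $\log(a/\mu)$ telescope. So sums of $D_\lambda$
measure the growth of the component at $\lambda$ relative to that at $1$.

\begin{proposition}\label{pr:key}
If $0<\lambda\le1/2$, $p>0$ and $\rho((\lambda,1))=0$, then
$D_\lambda(\rho)\le-0.03\lambda$.
\end{proposition}

\begin{proof}
For $p=1$ we have $D_\lambda=-0.2\chi$, so let $p<1$. By continuity in $\lambda$,
the identities below extend to $\lambda=1/2$ where needed. Write
$2\lambda=1-e^{-2h}$, $\alpha=h\coth h-1$ and $\zeta=1-(h/\sinh h)^2\ge0$. Then
\begin{equation}\label{eq:hyp}
\chi=h-\alpha,\qquad \Theta:=\avg\frac t{1-t}=\lambda\frac{d\chi}{d\lambda}=h+\alpha,
\qquad \Theta\chi=2\alpha+\zeta .
\end{equation}

\medskip\noindent{\bf Case I:} $\mu\ge\lambda$.
Here $m_3-\mu m_2-\sigma^2=\int z(1-z)(\mu-z)\,d\rho\ge0$, so $s_1\le2$ in
\eqref{eq:s1}. We have $H=\avg H_t$, where
\[
H_t=\log\frac{|a-tb|}{a}\quad(t<\lambda),\qquad
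H_t=\log\frac{|a-tb|}{\mu(1-s)^2}\quad(t>\lambda).
\]
We claim that
\begin{equation}\label{eq:inner}
\frac12\int_0^2H_t\,ds\le\log(1-t)+\kappa(\bar W_t).
\end{equation}
For $t<\lambda$ this follows from \eqref{eq:Wt} and Lemma~\ref{lm:W}. For
$t>\lambda$ write $a-tb=Z-P$, with
\[
Z=(1-t)p(1-s)^2,\qquad P=\int_{[0,\lambda]}(t-z)(1-sz)^2d\rho .
\]
Since $(1-sz)^2-(1-s)^2=s(1-z)(2-s(1+z))$, Lemma~\ref{lm:W} applies to $P/Z$
with some $s_1\le2$. It bounds the left side of \eqref{eq:inner} by
$\log(1-t)+\log(p/\mu)+\kappa(W_0)$, where $1-W_0=(1-\bar W_t)\mu/p$. If
$\bar W_t\le1$, then $W_0\le\bar W_t$ and \eqref{eq:inner} follows. If
$\bar W_t>1$, then $W_0\ge\bar W_t$, and \eqref{eq:inner} follows because
$\kappa(W)-\log(W-1)$ decreases.

For $s\ge2$ we have $\mu'\ge\mu\ge\lambda$ and $a\le\mu(1-s)^2$, so $H\le-\chi$.
Also $\Pb(s<2)=\mu$ and $\varphi(2\lambda/\mu)\le-\chi$. Therefore
\begin{equation}\label{eq:high}
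D_\lambda\le-\chi+(1-\omega)\mu\avg\kappa(\bar W_t)-\omega\varphi(2/\mu).
\end{equation}
The function $\mu\mapsto-\varphi(2/\mu)$ has derivative
$\frac12\log(2/\mu-1)+1/\mu$ and is concave. Its tangents at $1$ and $2/3$ give
$-\varphi(2/\mu)\le\min(\mu,\,1.85\mu-0.69)$.

Suppose $h\le2$. Then $\alpha\le2\zeta$. Indeed, for $h^2\le3$ we have
$\alpha\le h^2/3$ and $\zeta\ge h^2/(3+h^2)$, while for $\sqrt3\le h\le2$
monotonicity gives $\alpha<1.08$ and $\zeta>0.59$. By \eqref{eq:hyp},
$\alpha\le2\zeta$ is equivalent to $(1-\omega)\Theta\le\chi$. Using
$\kappa(W)\le1.5W$ in \eqref{eq:high}, we obtain
\[
D_\lambda\le\chi\big[-1+1.5(1-\mu)+0.8(1.85\mu-0.69)\big]\le-0.05\chi .
\]
Suppose $2<h\le\infty$. Then $\chi>0.925$ and $1-\omega<0.26$. Using
$\kappa(W)\le1.8\sqrt W$ and $\avg\sqrt{t/(1-t)}\le\pi/2$, we obtain
\[
D_\lambda\le-\chi+0.74\sqrt{\mu(1-\mu)}+0.8\chi\mu
\le-0.6\chi+\sqrt{0.16\chi^2+0.37^2}\le-0.03 .
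\]

\medskip\noindent{\bf Case II:} $\mu<\lambda$.
We show that $\E H\le\chi$. By \eqref{eq:hyp}, the derivative of
$\log(\chi/2\lambda)-\chi$ with respect to $\lambda$ is
$-\zeta/(\lambda\chi)\le0$. Comparison with $\lambda=1/2$ gives
$\log(\chi/2\lambda)\ge\chi-1$. Since $\varphi\le-\chi$ on $[2\lambda,2]$ and
$\varphi(t)\le\log t-1$ for $t\ge2$, it follows that
\[
\varphi(2\lambda/\mu')\le-\chi+\log_+(\chi/\mu').
\]
In the notation of Lemma~\ref{lm:el}, put
\[
\tilde s=s/n,\qquad v=\sqrt{1-\gamma^2},\qquad u=\min(\chi n,\tfrac12),\qquad
\Gamma=\frac{u(1-m)}{(1-u)m}.
\]
Then $a/\mu=(\tilde s-\gamma)^2+v^2$, and \eqref{eq:el} gives
$\chi/\mu'\le(\chi n/u)\max(1,\Gamma\mu/a)$. Hence
\[
H\le-\chi+\log\frac\chi u+\log_+\frac\Gamma{(\tilde s-\gamma)^2+v^2}
+\frac12\log\Big(1+\frac{v^2}{(\tilde s-\gamma)^2}\Big)
+\log\frac{|\tilde s-\gamma|}{|\tilde s-1/n|}.
\]
The variable $\tilde s$ is uniform on $(0,2/m)$ and $1/n\le\gamma\le1/m$, so the
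last term has nonpositive mean. The two preceding terms are nonnegative. The
integral of their sum over $\tilde s\in\mathbb R$ is $\pi v$ if $v^2\ge\Gamma$,
and otherwise it is
\[
4\sqrt{\Gamma-v^2}-4v\arccos(v/\sqrt\Gamma)+\pi v .
\]
This expression is convex in $v\in[0,\sqrt\Gamma]$ and hence at most
$4\sqrt\Gamma$. So the mean of these two terms is at most
\[
\max\Big\{2\sqrt{m(1-m)}\sqrt{\frac u{1-u}},\ \frac\pi2m\sqrt{1-m^2}\Big\}\le2u,
\]
where we used that either $u=1/2$ or $m\le\chi n=u\le1/2$. Thus
$\E H\le-\chi+\log(\chi/u)+2u$. The function $2u-\log u$ decreases to its minimum
at $u=1/2$, and either $\chi\le u\le1/2$ or $u=1/2$. Therefore $\E H\le\chi$.

Finally, $\varphi(2\lambda/\mu)-\varphi(2/\mu)\le\log\lambda$, since
$2\lambda/\mu\ge2$. Hence
\[
D_\lambda\le\chi\big[1-0.8(\lambda+\tfrac23\lambda^2)+0.8\log\lambda\big]
\le-0.08\chi,
\]
because the bracket increases on $(0,1/2]$.
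\end{proof}

\begin{lemma}\label{lm:pert}
Fix $\lambda\in(0,1/2]$. If $\delta$ is small enough, $p>0$, $\mu\ge\delta^3$ and
$\rho((\lambda,1))\le\delta^2p$, then $D_\lambda(\rho)\le-0.02\lambda$.
\end{lemma}

\begin{proof}
Remove the mass in $(\lambda,1)$ and normalize. This changes $\mu$ and $S$ by a
factor $1+O(\delta^2)$. Since $b\ge a\ge p(1-s)^2$, it changes $a$ and $b$ by a
factor $1+O(\delta)$ wherever $|1-s|\ge\sqrt\delta$. As $t\mapsto\varphi(e^t)$ is
uniformly continuous, $H$ changes there by $o(1)$. The remaining values of $s$,
including those between the two values of $S$, have probability
$O(\sqrt\delta)$ and contribute $o(1)$ by \eqref{eq:L2}. Now apply
Proposition~\ref{pr:key}.
\end{proof}

\subsection{Small eigenvalues}

For small $\lambda$ we need a two-sided estimate, valid for every $\rho$.

\begin{proposition}\label{pr:two}
If $p>0$, there are numbers $d_\lambda(\rho)\in[0,\pi]$, $0<\lambda\le1$, with
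\[
|U_\lambda(\rho)+d_\lambda(\rho)|\le C\lambda p^{-1/3},\qquad
c\,d_\lambda\le d_z\le d_\lambda\quad(\lambda/2\le z\le\lambda).
\]
\end{proposition}

\begin{proof}
For $p=1$ take $d_\lambda=0$. Otherwise $\sigma>0$, and the reduced discriminant
of $a-ub$ is
\[
(m_2-u\mu)^2-(m_3-um_2)(\mu-u)=\sigma^2(u-\xi_1)(\xi_2-u).
\]
Evaluating at $u=0,\mu,m_3/m_2$ and comparing coefficients, we get
\begin{equation}\label{eq:xi}
0\le\xi_1\le\mu\le m_3/m_2\le\xi_2,\qquad \xi_1+\xi_2=(m_3-\mu m_2)/\sigma^2 .
\end{equation}
For $u\le\mu$ the interval $\{a<ub\}$ lies in $(0,S)$ by \eqref{eq:s1}. Hence
\[
\Pb(\mu'<u)=B\sqrt{(u-\xi_1)_+}\,\frac{\sqrt{1-u/\xi_2}}{1-um_2/m_3},\qquad
B:=\frac{\mu\sigma\sqrt{\xi_2}}{m_3}\le n\sqrt\mu .
\]
Using $1/\xi_2\le m_2/m_3\le n\le1/\mu$ and \eqref{eq:tail}, we find
\begin{equation}\label{eq:cdf}
\big|\Pb(\mu'<u)-B\sqrt{(u-\xi_1)_+}\big|\le
\begin{cases}
Cn\,u^{3/2}/\sqrt\mu,&u\le\mu/2,\\
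Cn\sqrt{\mu u}+\mathbf 1_{\{u>1/(2n)\}},&u>\mu/2 .
\end{cases}
\end{equation}
Let $g(u)=-\frac d{du}\varphi(2\lambda/u)$. Then
$U_\lambda=\int_0^\infty\Pb(\mu'<u)g(u)\,du$ and
$\int_u^\infty|g|\le C\lambda/u$. Integration by parts shows that the right side
of \eqref{eq:cdf} has integral at most $Cn\lambda\le C\lambda p^{-1/3}$ against
$|g|$. The main term is
\[
B\int_0^\infty\sqrt{(u-\xi_1)_+}\,g(u)\,du
=B\avg\int_0^\infty\log\frac{|v^2+\xi_1-t|}{v^2+\xi_1}\,dv=-d_\lambda,
\]
where $d_\lambda:=\pi B\avg\big(\sqrt{\xi_1}-\sqrt{(\xi_1-t)_+}\big)$. This
number is nondecreasing in $\lambda$, comparable to
$B\min(\sqrt{\xi_1},\lambda/\sqrt{\xi_1})$, and at most $\pi n\mu\le\pi$.
\end{proof}

Given $p_*\in(0,1/2)$, we call $\rho$ \emph{balanced} if $p\ge p_*$ and
$\mu\le0.85$.

\begin{lemma}\label{lm:small}
There is an absolute constant $C_0$ with the following property. For each $p_*$
there are $c_*,\beta_*>0$ such that, if $0<\lambda\le\beta\le\beta_*$, $p>0$ and
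$\rho((\beta,1))\le\beta p$, then:
\begin{enumerate}
\item $U_\lambda\le-c_*d_\lambda-\lambda\big(p/4-C_0p_*^{1/15}p^{-2/5}\big)$;
\item $\E(p')^{-2/5}\le\frac12p^{-2/5}+C_0$;
\item $\E\log b\le-\frac12+\log(3/p_*)\mathbf 1_{\{\rho\text{ balanced}\}}
+C_0p_*^{1/15}p^{-2/5}$;
\item if $\rho$ is balanced and $\rho((\lambda,1))\le\lambda$, then with
probability at least $p_*\sqrt\lambda/2$ we have $s\le1$ and
$p_*\lambda\le p'\le\mu'\le300\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For $p<p_*$ use Proposition~\ref{pr:two} and
$p^{-1/3}\le p_*^{1/15}p^{-2/5}$. For $p=1$ we have $U_\lambda\le-\lambda$. Let
$p_*\le p<1$. By \eqref{eq:s1} and \eqref{eq:xi},
$s_1/S\le\mu m_2/m_3\le\mu(1+2\beta/p_*)$. Also $\bar W_t\le4\beta/p_*\le1$ for
$t<2\lambda$. So \eqref{eq:Wt} and Lemma~\ref{lm:W} give
\[
\E\log|1-t/\mu'|\le-t+t(1-\mu)(1+C\beta/p_*)\le-t\mu/2,
\]
provided $\beta_*\le cp_*^2$. Thus $U_\lambda\le-\lambda p/2$. Take the convex
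combination of this estimate and $U_\lambda\le-d_\lambda+C\lambda p_*^{-1/3}$,
with weight $c_*=cp_*^{4/3}$ on the second.

2. We have $b\le1+s^2m_2$, $\E|1-s|^{-4/5}\le C\mu^{4/5}\le Cm_2^{2/5}$ and
$\E|s/(1-s)|^{4/5}\le C$. So $\E(p')^{-2/5}\le C(m_2/p)^{2/5}$, and
$m_2\le\beta^2+2p$.

3. Since $\sigma^2\le\mu(1-\mu)$, we have
$\E\log b\le\log\E b\le\log(4/(3\mu)-1)$. This is less than $-1/2$ for
$\mu>0.85$, and it is always at most $\log(4/(3p))$.

4. Consider $\sqrt\lambda\le1-s\le2\sqrt\lambda$. This event has probability
$\mu\sqrt\lambda/2$, and on it $0.15^2\le b\le1$ and
$p_*\lambda\le p(1-s)^2\le a\le6\lambda$.
\end{proof}

\section{Convergence analysis: the stopping index}\label{sec:stop}

We can now state the main result. It is a consequence of
Theorem~\ref{th:time}, which also describes the oscillations. Write
$L=\log(1/\delta)$.

\begin{theorem}\label{th:main}
Let \textbf{A1}--\textbf{A4} hold. Then
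\[
\Pb\Big(k_*\le\delta^{-\frac1{2\nu+1}}\log^6(1/\delta)\Big)\longrightarrow1
\qquad(\delta\to0).
\]
For fixed $A,\tau,\nu,R$, the convergence is uniform over all $x^\dagger$ and
$y^\delta$ that satisfy the assumptions.
\end{theorem}

\begin{theorem}\label{th:time}
Let \textbf{A1} and \textbf{A2} hold, and fix $\varepsilon,\vartheta,R>0$ and
$M>1$. There are $c,C,\delta_0>0$ such that the following statements hold
whenever $\delta\le\delta_0$, $\norm{e_0}\le R$, $N$ is an integer in
$[\delta^{-\vartheta},\delta^{-2}]$, and $\norm{\Pi r_0}\ge e^{-\sqrt N}$.

\smallskip\noindent
a) $\Pb(k_*>N)\le\varepsilon+CL^{10}\,\bar t/N^2$.

\smallskip\noindent
b) With probability at least $1-\varepsilon$, either $k_*\le N$, or
$\norm{r_{k+1}}\ge M\norm{r_k}$ for at least $cN$ indices $k\le N$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $N=\lfloor\delta^{-1/(2\nu+1)}L^6\rfloor$. By \eqref{eq:rate} and
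Theorem~\ref{th:time}~a), $\Pb(k_*>N)\le\varepsilon+C/L^2$ for small $\delta$.
Since $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
Assume $\varepsilon<1\le C_0$. Put $K=12C_0/\varepsilon$, and choose $p_*$ with
\begin{equation}\label{eq:pstar}
C_0p_*^{1/15}K\le(4K)^{-5/2}/32 .
\end{equation}
Then choose $\beta\le\min(\beta_*,1/600)$ with
$p_*\beta\,(1/(300\beta)-1)^2\ge M^2$. From now on constants may depend on $A$
and on the fixed parameters, and $\delta$ is small. Put
\[
\Lambda_j(z)=\sum_{i<j}\log|1-s_iz|,\qquad j_0=\lceil N^{3/4}\rceil,\qquad
N_0=\lceil N/2\rceil,\qquad \lambda_*=L^{20}/N^2 .
\]
Let $z_1>\dots>z_J$ be the eigenvalues of $AA^*$ in $(\beta,1)$. There are
finitely many, by compactness. A \emph{scale} is a number
$\lambda=2^{-i}\beta\ge\lambda_*$ with $i\ge0$. There are $O(L)$ scales. For each
of them put
\[
I_\lambda=(\lambda/2,\lambda],\qquad F_\lambda=L^2\sqrt N\lambda^{1/4}\ge L^7,
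\]
and fix a grid of $2N^2+1$ equally spaced points in $[\lambda/2,\lambda]$.

Let $T$ be the first $j$ such that $j=k_*$, or $j=N+1$, or one of the following
\emph{failures} occurs.
\begin{description}
\item[F1] $\norm{e_j}^2>L$.
\item[F2] $|\sum_{i<j}(V_i-\E_iV_i)|>N^{3/5}$, where $V_i$ is one of
$\log|1-s_i|$, $\log|1-s_iz_l|$, $\varphi(2z_l/\mu_{i+1})$, or the value of
$\log a$ or $\log b$ in step $i$.
\item[F3] $\sum_{i=j_0}^jp_i^{-2/5}>KN$.
\item[F4] $\sum_{i=j_0}^j\min(1,\lambda/\mu_i)>L^2N\sqrt\lambda$ for some scale
$\lambda$.
\item[F5] $\sum_{i=j_0}^{j-1}(V_i-\E_iV_i)>F_\lambda$ for some scale $\lambda$
and grid point $z$, where $V_i$ is $\log|1-s_iz|$ or
$\min\{\varphi(2z/\mu_{i+1}),4L\}$.
\end{description}
Almost surely $p_j>0$ for all $j$. By Lemma~\ref{lm:sup},
\begin{equation}\label{eq:poly}
\delta^2\le\norm{r_j}^2\le3L,\qquad \mu_j\ge\delta^3\qquad(j<T).
\end{equation}

\medskip\noindent{\bf Step 1:} the large eigenvalues disappear.
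Let $X_j^l=\Lambda_j(z_l)-\Lambda_j(1)$. We construct deterministic times
$0=t_0\le t_1\le\dots\le t_J=O(N^{2/3})$ such that
\begin{equation}\label{eq:dead}
X_j^l\le-N^{2/3}\qquad(t_l\le j<T).
\end{equation}
Note that $\rho_j(\{z_l\})/p_j\le3L\exp(2\sqrt N+2X^l_j)$.

Suppose that $t_{l-1}$ has been constructed. Then
$\rho_j((z_l,1))\le\delta^{10}p_j$ for $t_{l-1}\le j<T$. Since
$\varphi(z_lS)-\varphi(S)\le1$ for $S\ge2$, the absence of F2 gives
$X_j^l\le j+2N^{3/5}$ for all $j<T$. If $z_l\le1/2$, then for $t_{l-1}\le j<T$,
\[
X_j^l-X^l_{t_{l-1}}=\sum_{i=t_{l-1}}^{j-1}D_{z_l}(\rho_i)+O(N^{3/5})
\le-c(j-t_{l-1})+O(N^{3/5}).
\]
The equality uses the absence of F2 and \eqref{eq:poly}: the terms $\log(a/\mu)$
telescope to $O(L)$, and shifting the index in $\sum\varphi(2z_l/\mu_{i+1})$
costs $O(L)$. The inequality is Lemma~\ref{lm:pert}. If $z_l>1/2$, the same upper
bound follows from \eqref{eq:half}. So \eqref{eq:dead} holds with
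$t_l=\lceil C(t_{l-1}+N^{2/3})\rceil$. We conclude that
\begin{equation}\label{eq:gap}
\rho_j((\beta,1))\le\delta^{10}p_j\qquad(t_J\le j<T),
\end{equation}
and Lemma~\ref{lm:small} applies at these times.

\medskip\noindent{\bf Step 2:} failures are unlikely.
We bound the probability of each failure at a time $T\le N$. For F1 it is at most
$R^2/L$, by the maximal inequality for nonnegative supermartingales. For F2 it is
$O(L^2N^{-1/5})$, by \eqref{eq:L2}, \eqref{eq:poly} and Doob's inequality.

Since $\varphi(S)\ge-1$ for $S\ge2$, we have $p_{t_J}\ge\exp(-CN^{2/3})$ on
$\{t_J<T\}$. Iterating Lemma~\ref{lm:small}(2) gives
\[
\E\big[p_i^{-2/5};\,i\le T\big]\le3C_0\qquad(i\ge j_0-1).
\]
So F3 has probability at most $3C_0/K=\varepsilon/4$. By \eqref{eq:min} and
$n\le p^{-1/3}$, we also have
$\E[\min(1,\lambda/\mu_i);\,i\le T]\le C\sqrt\lambda$ for $i\ge j_0$. So F4 has
probability $O(1/L)$.

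For F5 we use Freedman's inequality \cite{Fr}. It states that a martingale
starting at $0$, with increments at most $B$ and predictable quadratic variation
at most $V$, ever exceeds $F$ with probability at most $\exp(-F^2/(2V+2BF))$.
The martingales in F5, stopped at $T$, have $B\le CL$ and
$V\le CL^2N\sqrt\lambda$. For the first of them the bound on $V$ follows from the
absence of F4. For the second it follows from
$|V_i|\le CL\min(1,\lambda/\mu_{i+1})$, \eqref{eq:min} and the absence of F3.
Thus each of these $O(LN^2)$ martingales fails with probability at most
$e^{-cL^2}$. Altogether,
\begin{equation}\label{eq:fail}
\Pb(k_*>N,\ T\le N)\le\varepsilon/2 .
\end{equation}

\medskip\noindent{\bf Step 3:} there are many balanced times.
Let $\mathcal B$ be the set of $j\in[N_0,T)$ for which $\rho_j$ is balanced.
Suppose $T=N+1$. The values of $\log b$ in the steps $N_0\le j<N$ sum to at least
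$-3L$, by \eqref{eq:poly}. Sum Lemma~\ref{lm:small}(3), and use \eqref{eq:pstar}
and the absence of F2 and F3. This gives
\begin{equation}\label{eq:bal}
|\mathcal B|\ge cN\qquad\text{on }\{T=N+1\}.
\end{equation}

We can already prove b). Let $j\in\mathcal B$, and apply Lemma~\ref{lm:small}(4)
with $\lambda=\beta$. With conditional probability at least $p_*\sqrt\beta/4$ we
have $p_{j+1}\ge p_*\beta$, $\mu_{j+1}\le300\beta$ and $\theta_{j+1}\ge1$. Then
$\norm{r_{j+2}}\ge M\norm{r_{j+1}}$, by the choice of $\beta$. Apply Chebyshev's
inequality to even and odd $j$ separately. With probability $1-o(1)$, the number
of these events differs from the sum of their conditional probabilities by at
most $N^{3/5}$. Now \eqref{eq:fail} and \eqref{eq:bal} imply b).

\medskip\noindent{\bf Step 4:} the total drift on a scale that carries mass.
Fix a scale $\lambda$ and put
$Y_j=\log\big(\norm{r_j}^2\rho_j(I_\lambda)/\delta^{10}\big)$. Let
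$N_0\le j<T$. The absence of F3 and Jensen's inequality give
$\sum_{i=j_0}^{j-1}p_i\ge(4K)^{-5/2}N/4$. By \eqref{eq:poly}, the truncation in F5
does not change $V_i$ for $i<j$, and it can only lower $\E_iV_i$. Hence, at every
grid point $z$,
\[
\Lambda_j(z)-\Lambda_{j_0}(z)\le3F_\lambda+\sum_{i=j_0}^{j-1}U_z(\rho_i)
\le3F_\lambda-c\lambda N-c\sum_{i=j_0}^{j-1}d_\lambda(\rho_i),
\]
by Lemma~\ref{lm:small}(1) and \eqref{eq:pstar}. The left side is $\log|Q(z)|$
for a polynomial $Q$ of degree at most $N$. A.~A.~Markov's inequality gives
$\max|Q'|\le(4N^2/\lambda)\max|Q|$ on $[\lambda/2,\lambda]$. So the maximum of
$|Q|$ on $I_\lambda$ is at most twice its maximum on the grid. Using
\eqref{eq:poly} and $d_\lambda\le\pi$, we obtain
\begin{equation}\label{eq:budget}
N_0\le j<T,\quad Y_j>0\quad\Longrightarrow\quad
\lambda N+\sum_{i=j_0}^jd_\lambda(\rho_i)\le CF_\lambda .
\end{equation}

\medskip\noindent{\bf Step 5:} an occupation time estimate.
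Let $\mathcal O_\lambda$ be the set of $j\in[N_0,T)$ with $Y_j\ge1$ and
$p_*\lambda\le\mu_j\le300\lambda$. We claim that
\begin{equation}\label{eq:occ}
\E|\mathcal O_\lambda|\le CL^2F_\lambda .
\end{equation}
By \eqref{eq:budget} we may assume $\lambda N\le CF_\lambda$. We may also assume
$\rho_0(I_\lambda)>0$, and we work on the event $\{T>N_0\}$. Define the measures
\[
q_j=2(Y_j)_+\,\rho_j(\,\cdot\mid I_\lambda).
\]
For $j\le T$ we have $Y_j\le CL$. If $\lambda s_j\le1/2$, step $j$ multiplies
the unnormalized density on $I_\lambda$ by $e^{O(\lambda s_j)}$. Hence, in total
variation,
\begin{equation}\label{eq:q}
\norm{q_j}\le CL,\qquad \norm{q_{j+1}-q_j}\le CL\min(1,\lambda s_j)\qquad(j<T).
\end{equation}
By Jensen's inequality,
$Y_{j+1}-Y_j\ge2\int\log|1-s_jz|\,d\rho_j(z\mid I_\lambda)$. If
$j\in\mathcal O_\lambda$, the event $1\le300\lambda s_j\le2$ has conditional
probability at least $p_*/600$, and on it $1/300\le Y_j-Y_{j+1}\le1$. The
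function $Y_+^2$ is convex, and it is quadratic for $Y\ge0$. Therefore
\[
\E_j(Y_{j+1})_+^2-(Y_j)_+^2\ge
c\,\mathbf 1_{\{j\in\mathcal O_\lambda\}}+2\int\varphi_j\,dq_j,\qquad
\varphi_j(z):=\varphi(2z/\mu_j).
\]
Summation yields
$c\,\E|\mathcal O_\lambda|\le CL^2-2\,\E\sum_{j=N_0}^{T-1}\int\varphi_j\,dq_j$.
The last sum equals
\[
\sum_{j=N_0}^{T-1}\int\varphi_{j+1}\,dq_j
+\sum_{j=N_0+1}^{T-1}\int\varphi_j\,d(q_j-q_{j-1})
+\Big[\int\varphi_{N_0}\,dq_{N_0}-\int\varphi_T\,dq_{T-1}\Big].
\]
We bound the expectations of the three terms from below.

In the first term we may replace $\varphi_{j+1}(z)$ by $U_z(\rho_j)$. By
Proposition~\ref{pr:two}, \eqref{eq:budget} and the absence of F3, its
expectation is at least
\[
-CL\,\E\sum_{N_0\le j<T,\ Y_j>0}\big(d_\lambda(\rho_j)+\lambda p_j^{-1/3}\big)
\ge-CLF_\lambda .
\]
In the second term, $|\varphi_j|\le CL\min(1,\lambda/\mu_j)$ on $I_\lambda$. By
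\eqref{eq:q}, the second estimate in \eqref{eq:min} and the absence of F3, its
expectation is at least $-CL^2\lambda N\ge-CL^2F_\lambda$.

For the third term, note that by \eqref{eq:tail} and \eqref{eq:poly} the event
$\mu_{j+1}<u$ has conditional probability at most $2\delta^{-3}\sqrt u$ for $j<T$
and all $u>0$. A union bound gives $\E[\log(1/\mu_T);\,T>N_0]\le CL$. So this
term has expectation at least $-CL^2$. This proves \eqref{eq:occ}.

\medskip\noindent{\bf Step 6:} counting the balanced times.
Call a scale \emph{active} at time $j$ if its value $Y_j$ is at least $2$. Let
$\mathcal B_\lambda$ be the set of $j\in\mathcal B$ at which $\lambda$ is the
largest active scale. Let $\mathcal B_*$ be the set of $j\in\mathcal B$ at which
no scale is active. By \eqref{eq:poly} and \eqref{eq:gap}, the inactive scales
and $(\beta,1)$ together have $\rho_j$-mass at most $\delta^7\le\lambda_*$.

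For $j\in\mathcal B_\lambda$, Lemma~\ref{lm:small}(4) shows that, with
conditional probability at least $p_*\sqrt\lambda/2$, either $j+1=T$ or
$j+1\in\mathcal O_\lambda$. By \eqref{eq:occ},
\[
\sum_\lambda\E|\mathcal B_\lambda|\le C\sum_\lambda\frac{L^2F_\lambda}{\sqrt\lambda}
\le CL^4\sqrt N\,\lambda_*^{-1/4}=\frac{CN}L .
\]
For $j\in\mathcal B_*$ we apply the same lemma with $\lambda_*$. With conditional
probability at least $p_*\sqrt{\lambda_*}/2$ we have
$\mu_{j+1}\le300\lambda_*$. The expected number of $k<k_*$ with
$\mu_k\le300\lambda_*$ is at most $300\lambda_*\bar t$. Hence
\[
\E|\mathcal B_*|\le\frac{C(1+\lambda_*\bar t\,)}{\sqrt{\lambda_*}}
=C\Big(\frac N{L^{10}}+\frac{L^{10}\,\bar t}N\Big).
\]
Comparison with \eqref{eq:bal} gives
$\Pb(T=N+1)\le C/L+CL^{10}\,\bar t/N^2$. Together with \eqref{eq:fail}, this
proves a).
\end{proof}

\begin{remark}\label{rem:one}
The acceleration is lost without relaxation. Let $\theta_k=1$ for all $k$, let
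$\hat r_k=r_k/\norm{r_k}$, and let $\sigma_k^2$ be the variance of $\rho_k$. Then
$\hat r_k\perp\hat r_{k+1}$ and
\[
\sigma_k=|\inner{\hat r_k}{(AA^*-\mu_{k+1})\hat r_{k+1}}|\le\sigma_{k+1},
\]
which is the monotonicity found by Akaike \cite{Ak}. Hence
$\mu_k\ge\sigma_k^2\ge\sigma_0^2$. After $k$ steps, the components of $r_0$ in
$[0,\sigma_0^2/(2k)]$ thus retain at least half their size. Take singular values
$1/j$, source coefficients $w_j=j^{-1/2}/\log(j+1)$ and $y^\delta=y$. Then
$k_*\ge c\,(\delta L)^{-2/(2\nu+1)}$. Theorem~\ref{th:main} applies to the same
example.
\end{remark}

\section{Conclusions}\label{sec:con}

We have shown that, for linear ill-posed problems, uniform random relaxation
gives the projection Landweber method the following properties:
\begin{itemize}
\item the mean square error is order optimal for every $\nu>0$;
\item with probability tending to one, the number of steps has the worst case
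order of conjugate gradients, up to a logarithm;
\item the residual has frequent large peaks. A step that almost removes the
leading singular component is followed by a long step, which damps the slow
components and amplifies the leading one.
\end{itemize}

The analysis uses a fixed spectral decomposition and the randomness of the
relaxation factors. It does not cover nonlinear operators, or the deterministic
factor used in the experiments of \cite{LS}. The threshold $\delta_0$ depends on
$A$, and we have not optimized the power of the logarithm. The comparison with
conjugate gradients concerns worst case orders, since conjugate gradients are
faster when the singular values decay quickly.

\end{document}
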